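# Fairness with Overlapping Groups and One Fair Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Cisse and Koyejo (2020) describe the Bayes-optimal fair classifier for overlapping groups as a mixture of two weighted classifiers. In their description, every intersection of the sensitive attributes has its own weights and mixing probability, and the components may behave arbitrarily on ties of positive probability. We show that one fair coin, shared by all groups, is enough. It chooses between two rules whose weights are additive over the groups and whose ties are confined to hyperplanes. This holds for every distribution, any number of classes and constraints, and all metrics of the confusion matrices. Under a weaker continuity condition than theirs, both rules are deterministic. Neither the number two nor the mixing probability one half can be improved. The proof rests on a Borsuk–Ulam argument, and it also yields a consistent plugin estimator with two components.

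## 1 Introduction

Automated decisions in lending, medicine and criminal justice are often required to treat several protected groups alike, and these groups usually overlap. The best classifier meeting such a requirement need not be a threshold rule. Already for equalized odds with two groups, Hardt et al. (2016) randomize between two thresholds.

Yang et al. (2020) extend this picture to $K$ classes and overlapping groups. They assume that the metrics are linear and that the class probabilities have a density. Their main theorem says that on each intersection $a$ of the sensitive attributes, an optimal fair classifier has the form $\beta_a h_1+(1-\beta_a)h_2$, where $h_i$ minimizes a loss matrix $W_{i,a}$.

This leaves two issues. First, the description is large. With $M$ binary attributes it has $2^{M+1}$ matrices and $2^M$ probabilities, even if only $2M$ groups are protected. Second, these parameters need not determine the classifier. For $K\ge3$, the matrices can have repeated columns, and the choice between the corresponding labels is then unspecified on a set of positive probability. Later work excludes such ties by assumption, smooths them with noise, or uses mixtures whose size grows with the problem (Section 5.1).

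We ask *how many fully specified rules, and how much randomness, an optimal fair classifier needs.* Our results are as follows.

- **Population results.** Any classifier is matched exactly, on all groups at once, by a fair coin flip between two rules. Each rule is given by a short list of weights that are additive over the groups. The rules are deterministic whenever the class probabilities put no mass on hyperplanes.
- **Sharpness.** One rule is not enough, and no other fixed coin works for all problems. For binary labels, our bound on the length of the lists is tight up to an additive 2.
- **Statistical results.** A plugin estimator with two components is consistent. Its complexity depends on the linear rank of the group family.

## 2 Problem Setup and Notation

We write $\Delta^K$ for the probability simplex in $\mathbb R^K$ and $e_k$ for the standard basis vectors. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\infty$ is the largest absolute entry. All proofs are in the appendix.

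**Probabilistic notation.** An instance is $X=(Z,A)$, where the vector $A$ of sensitive attributes takes values in a finite set $\mathcal A$. We call each $a\in\mathcal A$ an *intersection* and discard those of probability zero. The label is $Y\in[K]$ with $K\ge2$, and $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. A classifier is a measurable map $h:\mathcal X\to\Delta^K$. Its confusion matrix on a nonempty group $g$ is
$$C^g[h]=\mathbb E\big[\eta(X)h(X)^\top\mid X\in g\big].$$

**Group notation.** Let $\mathcal G_{\rm fair}$ be the set of protected groups, and let $\mathcal G=\mathcal G_{\rm fair}\cup\{\mathcal X\}$. We keep the following assumption of Yang et al. (2020).

**Assumption 1.** Membership in each group is determined by $A$.

The *rank* $r$ of $\mathcal G$ is the dimension of the span of its indicator functions, so
$$r\le\min\{|\mathcal G_{\rm fair}|+1,\ |\mathcal A|\}.$$
Fix groups $g_1=\mathcal X,g_2,\dots,g_r$ whose indicators form a basis of this span. Let $b(a)\in\{0,1\}^r$ record which of them contain $a$. For *independent* groups, where $M$ binary attributes are protected separately, $r\le M+1$. For *intersectional* groups, where every intersection is protected, $r=|\mathcal A|$.

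**Performance and fairness metrics.** The error $\mathcal E(h)=\psi((C^g[h])_{g\in\mathcal G})\in\mathbb R$ and the violation $\mathcal V(h)=\Phi((C^g[h])_{g\in\mathcal G})\in\mathbb R^J$ may be arbitrary functions of the confusion matrices. A Bayes-optimal fair classifier is a solution of
$$\min_h\ \mathcal E(h)\quad\text{s.t.}\quad \mathcal V(h)\le0.\tag{1}$$

## 3 Bayes-Optimal Classifiers

A *weighted classifier* with loss matrix $W\in\mathbb R^{K\times K}$ is any $h$ supported on the labels $k$ that minimize $(\eta(x)^\top W)_k$ (Narasimhan et al., 2015; Yang et al., 2020). This says nothing about the choice between labels with equal columns. For example, every classifier that never predicts label 3 is weighted for the matrix that charges only for predicting label 3. We use a more restrictive notion.

**Definition 1.** An *additive weight* is a map $a\mapsto W(a)=\sum_{i=1}^r b_i(a)W^i$, with $W^i\in\mathbb R^{K\times K}$. A list $W_1,\dots,W_L$ of additive weights is *separating* if, for every $a$ and all $k\ne\ell$, columns $k$ and $\ell$ differ in some $W_t(a)$.

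A classifier is *strict of depth $L$* if, for some separating list, it is almost surely supported on the labels $k$ whose score vector
$$\big((\eta(x)^\top W_1(a))_k,\ \dots,\ (\eta(x)^\top W_L(a))_k\big)$$
is lexicographically smallest.

Thus the first level makes the decision and later levels break its ties. On each intersection, a strict classifier is a weighted classifier. Its remaining ties occur only when $\eta(x)$ lies on one of at most $\binom K2$ hyperplanes. The next condition makes those ties negligible.

**Assumption 2.** $\mathbb P(w^\top\eta(X)=0)=0$ for every nonzero $w\in\mathbb R^K$.

Yang et al. (2020) assume that $\eta(X)$ has a density on $\Delta^K$, which they call $\eta$-continuity. Assumption 2 is strictly weaker. For instance, take a multinomial logistic model with distinct slope vectors, where $Z$ has a density on $\mathbb R^p$ given $A$. Assumption 2 holds because $w^\top\eta$ is a nonzero analytic function of $z$. However, $\eta$-continuity fails whenever $p<K-1$.

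We can now state the main result.

**Theorem 1.** *Under Assumption 1, the following hold for every distribution and every classifier $h$.*

*(a) There are strict classifiers $h_+,h_-$ of depth at most $rK^2$ such that*
$$C^g\big[\tfrac12h_++\tfrac12h_-\big]=C^g[h]\qquad\text{for all }g\in\mathcal G.\tag{2}$$

*(b) For every $\varepsilon>0$, there are strict classifiers of depth one for which (2) holds up to $\varepsilon$ in each entry.*

*(c) Under Assumption 2, these classifiers almost surely have no ties, so they are deterministic. The depth in (a) can then be taken to be at most $r(K-1)$.*

*In particular, whenever (1) has a solution, it has one of the form $\frac12h_++\frac12h_-$ with $h_\pm$ as in (a).*

Theorem 1 implies the main theorem of Yang et al. (2020), with $\beta_a=1/2$ for all $a$. Table 1 compares the two. If the metrics are affine and (1) is strictly feasible, depth one already gives feasible classifiers with error arbitrarily close to the optimum. To see this, mix a solution with a small amount of a strictly feasible classifier and apply (b).

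**Table 1.** The two descriptions of the optimum. The last row is for $M$ independent binary attributes, under Assumption 2.

| | Yang et al. (2020) | Theorem 1 |
|---|---|---|
| Distribution | $\eta$ has a density | arbitrary |
| Metrics | linear | arbitrary |
| Mixing probability | one per intersection | always $1/2$ |
| Ties | may have positive probability | on hyperplanes, null under Assumption 2 |
| Weight matrices | $2^{M+1}$ | at most $2(M+1)^2(K-1)$, or $2(M+1)$ up to $\varepsilon$ |

**Idea of the proof.** The achievable confusion matrices form a convex set. The earlier argument draws a chord through the target and stops at the boundary, where it may land inside a face of high dimension. We need both endpoints to be extreme points.

For each direction $U$, we consider a regularized problem that stretches a chord centered at the target along $U$. Its endpoints minimize weights $\Gamma(U)+U$ and $\Gamma(U)-U$, where $\Gamma$ is continuous and even. A topological lemma then provides a direction for which both weights are separating.

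For intersectional groups, Theorem 1 can be applied to each intersection separately. This gives depth at most $K-1$ under Assumption 2. Away from the boundary, one level is exact.

**Proposition 1.** *Fix an intersection $a$, and suppose $C^a[h]$ lies in the relative interior of the set of confusion matrices achievable on $a$. Then $C^a[h]$ is attained by the uniform mixture of two weighted classifiers whose matrices $W_+,W_-$ each have pairwise distinct columns. Moreover, $W_+-W_-$ has rank one.*

### 3.1 The coin and the tie-breaking levels are necessary

**Proposition 2.**

*(i) For every $\varepsilon\in(0,1)$, there is a binary equalized odds problem with two groups in which every optimal mixture $\beta_ah_1+(1-\beta_a)h_2$ of strict classifiers has $|2\beta_a-1|\le\varepsilon$ on the first group.*

*(ii) For $K=2$ and $M\ge3$ independent binary attributes, there is a classifier whose confusion matrices are not attained by any mixture of strict classifiers of depth less than $r-2$, where $r=M+1$.*

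*(iii) For $K=3$ and a single group, there is a classifier whose confusion matrix is not attained by any mixture of rules that each use one loss matrix and a fixed tie-breaking order.*

*The distributions in (i)–(iii) satisfy $\eta$-continuity.*

*(iv) For $K=3$, there are a distribution with $\eta(X)$ atomless and a classifier whose confusion matrix is not attained by the uniform mixture of any two strict classifiers that almost surely have no ties.*

By (i), one strict classifier does not suffice, and $1/2$ is the only mixing probability that works for every problem. By (ii), the depth bound $r$ for binary labels is nearly attained. By (iii), the components in the theorem of Yang et al. (2020) cannot in general be read as ordinary argmin rules. By (iv), Assumption 2 cannot be weakened to the absence of atoms. Affine constraints can prescribe all the confusion matrices, so the examples in (ii)–(iv) also arise as solutions of (1).

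**Remark.** The proof of Theorem 1 works with any bounded feature map $f:\mathcal X\to\mathbb R^d$, $d\ge2$, in place of $\eta$, and with any number of decisions. It therefore covers abstention. It also covers attribute-blind classifiers: take $Z$ as the instance, $r=1$, and let $f(z)$ list the probabilities $\mathbb P(Y=k,\,X\in g_i\mid Z=z)$. Part (c) then requires Assumption 2 for $f$.

## 4 Algorithm

Theorem 1(b) suggests searching directly over pairs of plugin rules. Let $\hat\eta:\mathcal X\to\Delta^K$ be an estimate of $\eta$ fitted on separate data. Let $\mathcal H$ consist of the rules
$$x\mapsto\arg\min_k\,(\hat\eta(x)^\top W(a))_k,$$
where $W$ is additive and ties go to the smallest label.

Given $n$ independent labeled samples, define $\hat{\mathcal E}$ and $\hat{\mathcal V}$ by applying $\psi$ and $\Phi$ to the sample confusion matrices. For a penalty $B>0$, return
$$\hat h\in\arg\min\Big\{\hat{\mathcal E}(h)+B\|\hat{\mathcal V}(h)_+\|_\infty\ :\ h=\tfrac12h_++\tfrac12h_-,\ h_\pm\in\mathcal H\Big\},\tag{3}$$
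where $(\cdot)_+$ is the positive part. The objective takes finitely many values, so the minimum exists.

The output consists of $2r$ matrices and uses one random bit per prediction. By comparison, the GroupFair algorithm of Yang et al. (2020) returns one component per iteration. Problem (3) is not convex, and we do not claim a polynomial-time method for it.

## 5 Consistency

**Theorem 2.** *Suppose Assumption 1 holds, $\hat\eta$ satisfies Assumption 2 in place of $\eta$, and (1) has a solution with error $\mathcal E^*$. Let $\psi$ take values in $[0,1]$, and let $\psi$ and $\Phi$ be $\rho$-Lipschitz for $\|\cdot\|_\infty$. Let $n_{\min}$ be the smallest number of samples in a group, and set*
$$\kappa=\max_{g\in\mathcal G}\mathbb E\big[\|\eta-\hat\eta\|_\infty\mid g\big]+c_0\sqrt{\frac{rK^2\log K+\log(1/\delta)}{n_{\min}}},$$
*where $c_0$ is a universal constant. With probability at least $1-\delta$,*
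$$\mathcal E(\hat h)\le\mathcal E^*+(1+B)\rho\kappa,\qquad \|\mathcal V(\hat h)_+\|_\infty\le\frac{1+(1+B)\rho\kappa}{B}.$$

Hence (3) is consistent when $B\to\infty$ and $B\kappa\to0$, although the number of components stays at two. Yang et al. (2020) conjecture statistical bounds that depend on the smaller of $|\mathcal G_{\rm fair}|$ and $|\mathcal A|$. The dependence on $r$ is of that form, though for a different estimator. We do not claim that the rate is optimal.

### 5.1 Additional Related Work

The chord argument of Yang et al. (2020) goes back to Wang et al. (2019), who state a version with deterministic components for one population. Proposition 2(iii) shows that such a statement needs further tie-breaking when $K=3$. Carathéodory's theorem does give deterministic components, but their number grows with the number of confusion entries (Narasimhan et al., 2024). In our setting that argument gives $rK(K-1)+1$ components. For linear metrics, a mixture can also be reduced to $J+1$ components (Cotter et al., 2019). Under Assumption 2, Theorem 1 replaces both counts by two. Our result is elementary in the special case of binary labels and disjoint groups, since every interior point of a planar convex body bisects a chord.

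Lagrangian duality gives additive weights, as in the plugin oracle of Yang et al. (2020) and the binary results of Chen et al. (2024) and Yang, Huang and Chang (2025). For multiclass problems, Xian and Zhao (2024) obtain a single linear rule under a uniqueness assumption. They note that it can fail for attribute-aware equalized odds, and restore it by adding continuous noise. Zhang et al. (2026) drop that assumption. They place the optimum in the convex hull of the tied labels, and obtain an explicit rule for an entropy-regularized problem. Theorem 1 resolves the ties exactly.

For atomless distributions, Dvoretzky et al. (1951) remove randomization altogether, but their theorem gives no control over the decision regions. Our lists are related to the power diagrams of Kleiner et al. (2024), and especially to the hierarchical power diagrams that Whitmeyer (2026) uses to describe extreme points. Lexicographic limits are a standard device (e.g., Blume et al., 1991). The idea of obtaining equal-weight averages by equivariant topology appears in Dobbins (2015). His theorem writes a point of a $2d$-dimensional polytope as the midpoint of two points in $d$-dimensional faces. Under Assumption 2, the structure of our set lets us reach extreme points.

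## 6 Conclusion

Optimal fair classification with overlapping groups needs only two additive rules and one fair coin, whatever the number of classes, groups or constraints. The proof is not constructive, and finding the two rules efficiently remains open. We also do not know whether Proposition 1 extends to additive weights on overlapping groups.

# Appendix

## A Bayes optimality

We use two classical theorems.

- **Borsuk–Ulam** (Matoušek, 2003). Every continuous odd map from the sphere $S^m$ to $\mathbb R^m$ has a zero.
- **Parametric transversality** (Guillemin and Pollack, 1974, §2.3). Let $T$ be a smooth manifold and $\Omega$ an open subset of a Euclidean space. If $\sigma:T\times\Omega\to\mathbb R$ is a smooth submersion, then $0$ is a regular value of $\sigma(\cdot,\Lambda)$ for almost every $\Lambda\in\Omega$. The zero set is then a submanifold of codimension one, and is empty if $\dim T=0$.

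### A.1 Two lemmas

Let $\mathcal D$ be a finite set of nonzero vectors in $\mathbb R^N$. A *flat* is the span of a subset of $\mathcal D$. There are finitely many flats, and we fix any total order $\succ$ on them. For a matrix $W$ with $N$ columns, put
$$F(W)=\operatorname{span}\{v\in\mathcal D:Wv=0\}.$$

**Lemma 1.** *Let $S$ be the unit sphere of $\mathbb R^{2\times N}$, and let $\Gamma:S\to\mathbb R^{2\times N}$ be continuous with $\Gamma(-U)=\Gamma(U)$. There is $U\in S$ such that*
$$(\Gamma(U)+U)v\ne0\quad\text{and}\quad(\Gamma(U)-U)v\ne0\qquad\text{for all }v\in\mathcal D.$$

*Proof.* Define
$$F_\pm(U)=F(\Gamma(U)\pm U),\qquad s(U)=\dim F_+(U)+\dim F_-(U),\qquad R_j=\{U:s(U)\ge j\}.$$
We must find $U$ with $s(U)=0$. We record three facts.

1. Since $\Gamma$ is even, $F_\pm(-U)=F_\mp(U)$. Hence $R_j=-R_j$.
2. By continuity, $F_\pm(U')\subseteq F_\pm(U)$ for all $U'$ near $U$. Hence $R_j$ is closed, and the pair $(F_+,F_-)$ is locally constant on $\{s=j\}$.
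3. If $F_+(U)=F_-(U)=F$, then $U$ vanishes on $F$. So $U$ lies in the sphere $S_F=\{U\in S:U|_F=0\}$, whose dimension is $2N-1-2\dim F=2N-1-s(U)$. In particular, $R_{2N}=\emptyset$.

Suppose for contradiction that $R_1=S$. We construct continuous odd functions $\zeta_1,\dots,\zeta_{2N-1}:S\to\mathbb R$. Along with them we construct finite families $\mathcal T_j$ of submanifolds of $S$, of dimension $2N-2-j$ and not necessarily closed, such that
$$\{\zeta_1=\dots=\zeta_j=0\}\ \subseteq\ R_{j+1}\cup\bigcup_{T\in\mathcal T_j}T.\tag{4}$$
For $j=0$, this holds with $\mathcal T_0=\emptyset$.

**Inductive step.** Let $1\le j\le2N-1$, and let $O=S\setminus R_{j+1}$, an open symmetric set. Split $\{s=j\}=R_j\cap O$ into
$$P=\{s=j,\ F_+\succ F_-\},\qquad -P,\qquad Q=\{s=j,\ F_+=F_-\}.$$
By facts 1 and 2, these sets are disjoint and closed in $O$. So there is a smooth function $\sigma:O\to[-1,1]$ equal to $1$ on $P$ and to $-1$ on $-P$. Replacing it by $(\sigma(U)-\sigma(-U))/2$ makes it odd and keeps these properties.

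Let $\mathcal N$ consist of the sets $T\cap O$ for $T\in\mathcal T_{j-1}$, together with the sets $S_F\cap O$ for flats with $2\dim F=j$. These are finitely many manifolds of dimension $2N-1-j$. By fact 3, they cover $Q$.

For $\Lambda\in\mathbb R^{2\times N}$, put $\sigma_\Lambda(U)=\sigma(U)+\langle\Lambda,U\rangle$. Its gradient in $\Lambda$ is $U\ne0$. By parametric transversality, we can choose $\|\Lambda\|<1$ so that $0$ is a regular value of $\sigma_\Lambda$ on every member of $\mathcal N$. Let $\mathcal T_j$ be the family of the resulting zero sets. Define
$$\zeta_j(U)=\min\{1,\operatorname{dist}(U,R_{j+1})\}\,\sigma_\Lambda(U)\ \text{ on }O,\qquad\zeta_j=0\ \text{ on }R_{j+1},$$
where the distance to the empty set is infinite. This function is odd, and it is continuous because $|\sigma_\Lambda|\le2$.

To check (4), let $U\in O$ be a common zero of $\zeta_1,\dots,\zeta_j$. Then $\sigma_\Lambda(U)=0$. Since $\|\Lambda\|<1$, the point $U$ is not in $P\cup(-P)$. By (4) for $j-1$, it lies in $Q$ or in a member of $\mathcal T_{j-1}$. In either case it lies in a member of $\mathcal N$, and therefore in a member of $\mathcal T_j$.

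**The contradiction.** For $j=2N-1$, the members of $\mathcal N$ have dimension zero, so the members of $\mathcal T_j$ are empty. Also $R_{2N}=\emptyset$. By (4), the odd map $(\zeta_1,\dots,\zeta_{2N-1})$ has no zero on $S\cong S^{2N-1}$. This contradicts the Borsuk–Ulam theorem. ∎

The second lemma is standard, and we include its short proof.

**Lemma 2.** *Every sequence $(W^{(n)})$ in a Euclidean space of dimension $D$ has a subsequence and a list $W_1,\dots,W_L$, with $L\le D$, satisfying the following. For every linear functional $\lambda$, the sign of $\lambda(W^{(n)})$ eventually equals the sign of the first nonzero number among $\lambda(W_1),\dots,\lambda(W_L)$. If there is no such number, $\lambda(W^{(n)})$ is eventually zero.*

*Proof.* We use induction on $D$. If infinitely many terms are zero, take those terms and the empty list. Otherwise, pass to a subsequence with $W^{(n)}/\|W^{(n)}\|\to W_1$. Write $W^{(n)}=\alpha_nW_1+V^{(n)}$ with $V^{(n)}\perp W_1$. Then $\alpha_n>0$ eventually, and $\|V^{(n)}\|/\alpha_n\to0$.

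Apply the induction hypothesis to $(V^{(n)})$ in $W_1^\perp$ to obtain $W_2,\dots,W_L$. If $\lambda(W_1)\ne0$, it determines the eventual sign. Otherwise $\lambda(W^{(n)})=\lambda(V^{(n)})$, and the induction hypothesis applies. ∎

### A.2 Proof of Theorem 1

We prove the theorem with $\eta$ replaced by any bounded measurable $f:\mathcal X\to\mathbb R^d$, $d\ge2$. The weights are then $d\times K$ matrices, and the depth bound in (a) becomes $rdK$.

**The moment set.** Let $N=rK$, and define
$$m(h)=\mathbb E\big[f(X)\,(b(A)\otimes h(X))^\top\big]\in\mathbb R^{d\times N}.$$
Its $i$th block is $\mathbb P(g_i)\,\mathbb E[fh^\top\mid g_i]$. Every group indicator is a linear combination of the basis indicators, so each $\mathbb E[fh^\top\mid g]$ is a fixed linear function of $m(h)$. It therefore suffices to match the target $c=m(h)$.

The classifiers form a closed, bounded, convex subset of $L^2(\mathbb P;\mathbb R^K)$, so this set is weakly sequentially compact. The map $m$ is linear and weakly continuous. Hence its range $\mathcal M$ is compact and convex.

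Identify an additive weight with the block matrix $W=[W^1\,|\cdots|\,W^r]\in\mathbb R^{d\times N}$. For any classifier $h'$,
$$\langle W,m(h')\rangle=\mathbb E\big[f(X)^\top W(A)\,h'(X)\big].$$
So $m(h')$ minimizes $\langle W,\cdot\rangle$ over $\mathcal M$ exactly when $h'$ is almost surely supported on the labels of least score. Finally, let
$$\mathcal D=\{b(a)\otimes(e_k-e_\ell):a\in\mathcal A,\ k\ne\ell\}.$$
These vectors are nonzero because $b_1(a)=1$. A list is separating exactly when each $v\in\mathcal D$ has $W_tv\ne0$ for some $t$.

**Regularized chords.** For $\tau>0$ and $U\in\mathbb R^{d\times N}$, consider
$$\min_{p,q\in\mathcal M}\ \langle U,p-q\rangle+\frac1{2\tau}\|p+q-2c\|^2.\tag{5}$$
All minimizers have the same sum $p+q$, since otherwise the midpoint of two minimizers would be strictly better. We may thus define
$$\Gamma_\tau(U)=(p+q-2c)/\tau.$$
Exchanging $p$ and $q$ shows that $\Gamma_\tau$ is even. It is also continuous. Indeed, if $U_n\to U$, every limit point of minimizers for $U_n$ is a minimizer for $U$. So the bounded sequence $\Gamma_\tau(U_n)$ has $\Gamma_\tau(U)$ as its only limit point.

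The first-order conditions for (5) say that, over $\mathcal M$,
$$p\text{ minimizes }\langle\Gamma_\tau(U)+U,\cdot\rangle,\qquad q\text{ minimizes }\langle\Gamma_\tau(U)-U,\cdot\rangle.\tag{6}$$
Comparison with the feasible pair $(c,c)$ gives
$$\|p+q-2c\|^2\le2\tau\|U\|\operatorname{diam}\mathcal M.\tag{7}$$

**Part (b).** Restrict $U$ to unit matrices supported on the first two rows, and apply Lemma 1 to the first two rows of $\Gamma_\tau$. We obtain $U$ such that both weights $W_\pm=\Gamma_\tau(U)\pm U$ are separating.

Take a minimizer $(p,q)$ of (5), and classifiers with $m(h_+)=p$ and $m(h_-)=q$. By (6), both are strict of depth one. By (7), the moment of their average tends to $c$ as $\tau\to0$.

**Part (a).** Take $\tau=1/n$ in part (b), which gives weights $W_\pm^{(n)}$ and classifiers $h_\pm^{(n)}$. Pass to a subsequence along which $h_\pm^{(n)}$ converge weakly to classifiers $h_\pm$, and along which Lemma 2 holds for both sequences of weights. Then $m(h_+)+m(h_-)=2c$. We show that $h_+$ is strict. The argument for $h_-$ is identical.

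Let $W_1,\dots,W_L$ be the list for $(W_+^{(n)})$, so $L\le dN=rdK$. For $v\in\mathcal D$, some fixed coordinate of $W_+^{(n)}v$ is nonzero infinitely often. By Lemma 2, some $W_tv$ is nonzero. Hence the list is separating.

Let $E_k$ be the set of $x$ at which label $k$ is not a lexicographic minimizer for this list. Let $E_k^{(n)}$ be the set at which $k$ is not a minimizer for $W_+^{(n)}$. At a fixed $x$, each score difference is a linear functional of the weight. By Lemma 2, every $x\in E_k$ belongs to $E_k^{(n)}$ for all large $n$. Dominated convergence now gives
$$\mathbb E\big[h^{(n)}_{+,k}\mathbf 1_{E_k}\big]\le\mathbb P\big(E_k\setminus E_k^{(n)}\big)\to0.$$
By weak convergence, $\mathbb E[h_{+,k}\mathbf 1_{E_k}]=0$ for every $k$, as required.

**Part (c).** For $v\in\mathcal D$, let $t(v)$ be the first level with $W_tv\ne0$. Under Assumption 2, almost surely $f(X)^\top W_{t(v)}v\ne0$ for all $v\in\mathcal D$. So there are no ties, and the comparison indexed by $v$ is decided at level $t(v)$.

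We may therefore delete every level that is not of the form $t(v)$. The subspaces
$$\operatorname{span}\{v\in\mathcal D:W_1v=\dots=W_tv=0\}$$
decrease strictly at each remaining level. They start from $\operatorname{span}\mathcal D$, which has dimension at most $r(K-1)$. This bounds the depth. ∎

### A.3 Proof of Proposition 1

Condition on $A=a$ and use the notation above, now with $r=1$ and $d=N=K$. Let $\xi=(2,4,\dots,2^K)^\top$, and consider directions $U=u\xi^\top$ with $u\in S^{K-1}$.

**The weights stay bounded.** The set $\mathcal M$ contains a relative ball of some radius $\varrho>0$ around $c$. The matrix $\Gamma=\Gamma_\tau(U)$ is parallel to the affine hull of $\mathcal M$. If $\Gamma\ne0$, compare both $p$ and $q$ in (6) with $c-\varrho\Gamma/\|\Gamma\|$ and add the two inequalities. This gives
$$\tau\|\Gamma\|^2+2\varrho\|\Gamma\|\le\|\xi\|\operatorname{diam}\mathcal M.$$
So $\Gamma$ is bounded uniformly in $\tau$ and $u$.

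**An odd test map.** For a flat $F$, let $\chi_F(W)=\prod_{v\in\mathcal D\setminus F}\|Wv\|$. This is positive exactly when $F(W)\subseteq F$. For $1\le j\le K-1$, set
$$G_j(W,W')=\sum_{\substack{F\succ F'\\ \dim F+\dim F'=j}}\big[\chi_F(W)\chi_{F'}(W')-\chi_{F'}(W)\chi_F(W')\big].$$
The map $u\mapsto G(\Gamma_\tau(U)+U,\Gamma_\tau(U)-U)$ from $S^{K-1}$ to $\mathbb R^{K-1}$ is continuous and odd, so it has a zero.

Choose such a zero for each $\tau$, and let $\tau\to0$ along a sequence on which $u,\Gamma,p,q$ converge. In the limit, write $W_\pm=\Gamma\pm u\xi^\top$. Then $G(W_+,W_-)=0$ and $p+q=2c$. Also, $p$ and $q$ minimize $\langle W_+,\cdot\rangle$ and $\langle W_-,\cdot\rangle$ over $\mathcal M$.

**The columns are distinct.** Partition the labels into classes of equal columns of $W_+$, and separately into classes of equal columns of $W_-$. The flat $F_\pm=F(W_\pm)$ consists of the vectors that sum to zero on each class of $W_\pm$. Form a bipartite multigraph whose vertices are these classes, with one edge for each label, joining its two classes.

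A cycle would give, by alternating signs, a nonzero $v\in\{0,\pm1\}^K$ in $F_+\cap F_-$. Then $(W_+-W_-)v=0$, so $\xi^\top v=0$. This is impossible for distinct powers of two.

The graph is therefore a forest. It has $K$ edges and $2K-j$ vertices, where $j=\dim F_++\dim F_-$. Hence $j\le K-1$. If $j\ge1$, then $F_+\ne F_-$, since otherwise there would be parallel edges. Exactly one product in $G_j(W_+,W_-)$ is then nonzero, contradicting $G=0$. So $j=0$, and both matrices have distinct columns. ∎

## B Proof of Proposition 2

We first note a uniqueness property. *Under Assumption 2, if $h$ is strict and $m(h')=m(h)$, then $h'=h$ almost surely.* Indeed, $h'$ has the same expected first-level score as $h$, so it is supported on the first-level minimizers. Among classifiers with that support, $h$ minimizes the second-level score pointwise, so $h'$ does too. Continuing through the list gives the claim. Since $h$ is deterministic, every component of a mixture that matches $h$ must itself equal $h$ almost surely.

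**(i)** Take two equally likely groups. Let $\eta_2$ be uniform on $[0,1]$ in the first, and uniform on $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$ in the second. Treat label 2 as positive, and describe a classifier on a group by its centered true and false positive rates $(\mathrm{TPR}-\frac12,\mathrm{FPR}-\frac12)$. Equalized odds requires the same point in both groups. The 0-1 error is then $\frac12-\frac12(\mathrm{TPR}-\mathrm{FPR})$.

In the second group, $\mathrm{TPR}-\mathrm{FPR}$ is uniquely maximized by thresholding at $1/2$, which gives the point $(\varepsilon/4,-\varepsilon/4)$.

In the first group, the achievable set is compact, convex and symmetric about the origin. It contains $(\frac12,\frac12)$ and $(\frac14,-\frac14)$, so it is the unit ball of a norm. A strict classifier minimizes a nonzero linear functional on this ball, so it has norm one. In particular, the threshold at $1/2$ shows that $(\frac14,-\frac14)$ has norm one.

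Thus $(\varepsilon/4,-\varepsilon/4)$ has norm $\varepsilon$. It is achievable in both groups, so it is the unique optimal point. If it is a mixture of two points of norm one with probabilities $\beta$ and $1-\beta$, the triangle inequality gives $|2\beta-1|\le\varepsilon$.

**(ii)** Let $A$ be uniform on $\{0,1\}^M$, and let $\eta_2$ be uniform on $[0,1]$ and independent of $A$. Let $\iota(a)$ be the largest $i$ with $a_i=1$, and set $\iota(0)=0$. Fix distinct $\theta_0,\dots,\theta_M\in(0,1)$. Let $h$ predict label 2 exactly when $\eta_2>\theta_{\iota(a)}$. This classifier is strict, with successive score differences
$$a_M(\eta_2-\theta_M),\ \dots,\ a_1(\eta_2-\theta_1),\ \eta_2-\theta_0.$$
By uniqueness, it suffices to show that every separating list for $h$ has at least $M-1$ levels.

The score difference at any level has the form $w(a)=w_0+\sum_ia_iw_i$, where the $w_i$ are affine functions of $\eta_2$. On intersection $a$, the first nonzero score difference must have a root at $\theta_{\iota(a)}$.

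Let $Q_m=\{a:\iota(a)\le m\}$. Consider a level such that all earlier levels vanish on $Q_m$, where $m\ge3$. Then $w(a)$ vanishes at $\theta_{\iota(a)}$ for every $a\in Q_m$. An affine function with two roots is zero, and we use this three times.

- For $1\le i<j\le m$, the function $w_i=w(e_i+e_j)-w(e_j)$ vanishes at $\theta_j$. So $w_1=\dots=w_{m-2}=0$.
- Next, $w_0=w(0)=w(e_1)$ vanishes at $\theta_0$ and $\theta_1$. So $w_0=0$.
- Finally, $w_{m-1}=w(e_{m-1})$ vanishes at $\theta_{m-1}$ and $\theta_m$. So $w_{m-1}=0$.

This level therefore vanishes on $Q_{m-1}$. Starting from $m=M$, the first $M-2$ levels all vanish on $Q_2$. A separating list thus needs at least $M-1=r-2$ levels.

**(iii)** Let $\eta$ be uniform on $\Delta^3$. Let $h$ predict label 1 if $\eta_1>1/2$, and otherwise the more probable of labels 2 and 3. It is strict of depth two. By uniqueness, it suffices to show that no single matrix with a fixed tie-breaking order reproduces $h$.

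Suppose a matrix with columns $w_1,w_2,w_3$ does. By continuity, two labels have equal scores along the common boundary of their regions. So $w_1-w_2$ and $w_1-w_3$ vanish on segments of the line $\eta_1=1/2$, and hence on the whole line. Then $w_2-w_3$ vanishes on that line and also on the line $\eta_2=\eta_3$. This forces $w_2=w_3$. A fixed order then never predicts one of these two labels, a contradiction.

**(iv)** Take a single group, let $\eta$ be uniform on the boundary of $\Delta^3$, and let $h\equiv(\frac1{20},\frac{19}{20},0)$. Every entry in the first column of its confusion matrix is $1/60$. Suppose $h_\pm$ are strict, almost surely have no ties, and have an average that matches $h$. Then almost surely neither predicts label 3.

Let $E_\pm\subseteq\Delta^3$ be the set where label 1 has a lexicographically smaller score than label 2. Both $E_\pm$ and its complement are convex. Almost surely, $h_\pm$ predicts label 1 exactly on $E_\pm$. Hence $\mathbb P(E_+)+\mathbb P(E_-)=1/10$.

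Each of these sets contains at most one vertex, because an edge has probability $1/3$. If it contains a point of an edge, it also contains an endpoint of that edge, by convexity of the complement. It then contains the segment between them, which covers at most $3/10$ of the edge.

So, on the boundary of the triangle, each of $E_\pm$ lies in $\{\eta_i\ge7/10\}$ for a single index $i$. Choose $j$ different from both indices. The $(j,1)$ confusion entry of the mixture is at most $\frac3{10}\cdot\frac1{20}<\frac1{60}$, a contradiction. ∎

## C Consistency and generalization

We prove Theorem 2. Let $h^*$ solve (1), and write $\Delta_\eta=\max_g\mathbb E[\|\eta-\hat\eta\|_\infty\mid g]$.

**Approximation.** Apply parts (b) and (c) of Appendix A.2 to $h^*$, with $f=\hat\eta$. For every $\varepsilon>0$, we obtain an average $h'$ of two members of $\mathcal H$ such that
$$\big\|\mathbb E[\hat\eta\,(h'-h^*)^\top\mid g]\big\|_\infty\le\varepsilon\qquad\text{for all }g\in\mathcal G.$$
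The entries of $h'-h^*$ lie in $[-1,1]$, so
$$\|C^g[h']-C^g[h^*]\|_\infty\le\Delta_\eta+\varepsilon.\tag{8}$$

**Estimation.** Let $D=rK^2$. The predictions of a rule in $\mathcal H$ on $s\ge r$ points are determined by at most $sK^2$ homogeneous linear inequalities in its $D$ parameters. By Sauer's lemma, there are at most $(esK^2/D)^D$ prediction patterns. So, for fixed $k$ and $\ell$, the sets $\{Y=k,\ h(X)=\ell\}$ with $h\in\mathcal H$ have VC dimension $O(D\log K)$.

We use the VC inequality (Boucheron et al., 2005). For a class of VC dimension $V$ and $n'$ independent samples, all empirical frequencies are within $O(\sqrt{(V+\log(1/\delta'))/n'})$ of their probabilities, with probability at least $1-\delta'$.

Apply this to each group, conditionally on which samples belong to it, and take a union bound over groups and entries. There are at most $2^r$ distinct groups, since a vector in an $r$-dimensional subspace is determined by $r$ suitably chosen coordinates. With probability at least $1-\delta$, every sample confusion entry of every rule in $\mathcal H$ is therefore within
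$$\gamma=\frac{c_0}{2}\sqrt{\frac{rK^2\log K+\log(1/\delta)}{n_{\min}}}$$
of its population value. The same bound holds for averages of two rules.

**Combining the bounds.** The objective $\mathcal L=\mathcal E+B\|\mathcal V_+\|_\infty$ is $(1+B)\rho$-Lipschitz in the confusion matrices, and $\mathcal L(h^*)=\mathcal E^*$. By the empirical optimality of $\hat h$ and (8),
$$\mathcal L(\hat h)\le\mathcal L(h')+2(1+B)\rho\gamma\le\mathcal E^*+(1+B)\rho(\Delta_\eta+\varepsilon+2\gamma).$$
Letting $\varepsilon\to0$ gives $\mathcal L(\hat h)\le\mathcal E^*+(1+B)\rho\kappa$. The error bound follows because the penalty is nonnegative. The violation bound follows because $\mathcal E^*-\mathcal E(\hat h)\le1$. ∎
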